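# Closed-loop Data-Enabled Prediction under Unknown Nonlinear Feedback and its Noise-Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closed-loop Data-enabled Predictive Control (CL-DeePC) avoids identification bias by predicting one step at a time. We show that this remedy can fail when the noise is non-Gaussian and the feedback is nonlinear, and we study what input-output data then reveal. The controller is unknown and arbitrary, provided that it is causal, keeps the signal power bounded and leaves an unpredictable component in the input. That component is not measured. The noise has a nonsingular spectrum and is driven by independent white sources with exponential tails, whose unknown densities have Hellinger smoothness $\beta$. For $\beta>1/2$, an instrument synthesized from the data estimates any fixed number of Markov parameters at the optimal rate $N^{-1/2}$, uniformly over these controllers. For $\beta<1/2$, no estimator attains this rate uniformly, already with one input and two outputs. The rate-optimal instrument needs superpolynomial computation. A variant of nearly linear cost is consistent for every stationary noise of finite variance.

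## 1 Introduction

Operating plants produce long input-output records, which makes it attractive to design predictive controllers without a dedicated experiment. Data-enabled Predictive Control (DeePC) builds a predictor from such records (Coulson et al., 2019), and instrumental variables (IVs) reduce its sensitivity to noise (van Wingerden et al., 2022). However, the records are usually collected under feedback, which correlates inputs with noise.

The standard response is to predict a single step ahead (Ljung and McKelvey, 1996). This principle underlies direct closed-loop identification (Forssell and Ljung, 1999), Closed-loop Subspace Predictive Control (CL-SPC) (Dong et al., 2008) and CL-DeePC (Dinkla et al., 2024). Its appeal is that nothing has to be known about the controller. Other approaches need the controller or a recorded external signal (Wang et al., 2023; Al-Tawaha et al., 2026), or assume linear feedback (Anderson and Gevers, 1982).

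The principle requires the Kalman innovation to be uncorrelated with the input. This holds for Gaussian noise, and it holds for linear controllers. For non-Gaussian noise the best predictor is generally nonlinear (Rosenblatt, 2000), so the innovation can be correlated with nonlinear functions of the past. Saturated, constrained and adaptive controllers compute such functions.

The resulting problem resembles partially linear regression (Robinson, 1988), with a nonlinear filter of the entire past as the nuisance term. For independent samples, smoothness thresholds are given by Robins et al. (2009), and calibrated debiasing weights by Gu (2026). For adaptively collected data, Lin et al. (2023) allow a nonparametric nuisance but need the policy to be known or consistently estimable. Deshpande et al. (2018) allow an unknown policy but treat finite-dimensional linear models with martingale noise. An arbitrary controller cannot be estimated, and the nuisance here is infinite-dimensional, so these results do not apply.

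This paper determines how smooth the noise must be for a closed-loop record to give the estimation rate of an open-loop experiment. The positive results assume causality, bounded power and an unpredictable input component (Assumptions 1 and 2). The contributions are:

1. a proof that, for stable single-input plants with noise as in Assumption 3, some nonlinear controller biases CL-DeePC whenever the innovations are not martingale differences;
2. an instrument, computed from inputs and outputs, that estimates a fixed number of Markov parameters at rate $N^{-1/2}$ when the noise sources of Assumption 3 have smoothness $\beta>1/2$, without knowledge of the controller, the plant order or the noise law;
3. a lower bound, for one input and two outputs, that rules out this rate for every $\beta<1/2$;
4. an inexpensive variant that is consistent for all stationary noise of finite variance;
5. recovery of the full CL-DeePC predictor at the rate of Contribution 2, for controllable plants of known order with zero-mean noise.

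Section 2 sets up the problem. Section 3 constructs the instrument, and Section 4 proves the lower bound. Section 5 gives the inexpensive variant, Section 6 returns to CL-DeePC and CL-SPC, and Section 7 concludes.

## 2 Preliminaries

This section fixes the plant, the notation and the admissible closed loops.

### 2.1 System model

Consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t+v_t,\qquad t\in\mathbb Z, \tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^r$ and $y_t\in\mathbb R^l$. The pair $(C,A)$ is observable, and $A$ may be unstable. The noise $(w_t,v_t)$ is strictly stationary with finite variance.

### 2.2 Notation and definitions

The Markov parameters are $G_0=D$ and $G_j=CA^{j-1}B$. The lower block-triangular Toeplitz matrix with first block column $G_0,\dots,G_{s-1}$ is $\mathcal T_s$. It maps planned inputs to predicted outputs over $s$ steps.

Clipping to $[-\tau,\tau]$ is written $\operatorname{sat}_\tau$. Differential entropy, mutual information and relative entropy are $\mathsf H$, $\mathsf I$ and $\mathrm{KL}$. The Hellinger distance between densities is $\|\sqrt p-\sqrt q\|_2$. Its square is at most $\mathrm{KL}(p\|q)$, is subadditive over independent coordinates, and does not increase under measurable maps.

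Unless stated otherwise, constants in $\lesssim$ and $O(\cdot)$ depend only on $r,l,s$ and the constants $\beta,M,\sigma$ below. We write $X_N=O_P(\varepsilon_N)$ if, for each $\delta>0$, there are $K_0$ and $N_0$ such that $P(\|X_N\|>K_0\varepsilon_N)\le\delta$ for all $N\ge N_0$ and all loops under consideration.

### 2.3 The data equation

Choose $L$ such that $\bar A=A-LC$ is nilpotent. Iterating $x_{t+1}=\bar Ax_t+(B-LD)u_t+Ly_t+w_t-Lv_t$ gives
$$y_t=\sum_{j=1}^n a_jy_{t-j}+\sum_{j=0}^n b_ju_{t-j}+\nu_t,\qquad \nu_t=v_t+\sum_{j=1}^nC\bar A^{j-1}(w_{t-j}-Lv_{t-j}). \tag{2}$$
The process $\nu$ is stationary, and its law does not depend on the controller. With $\nu=0$, the impulse response of (2) is $(G_j)$.

### 2.4 Assumptions and problem formulation

Let $\mathcal F_t$ be generated by $u_t$ and all earlier inputs and outputs. Let $\mathcal F_{t,i}$ be generated by the data before time $t$ and the first $i-1$ entries of $u_t$.

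**Assumption 1.** Given $\nu_{<t}$, the sequence $\nu_{\ge t}$ is independent of $\mathcal F_t$. Moreover, $\mathbb E(|u_t|^2+|y_t|^2)\le M$ for all $t$.

Thus the controller learns about the noise only through past outputs. It may be nonlinear, time-varying, adaptive and randomized. The data need not be stationary.

**Assumption 2.** There is $\sigma>0$ such that $\mathbb E[\min\{(u_{t,i}-\pi)^2,1\}\mid\mathcal F_{t,i}]\ge\sigma^2$ for all $t$, $i$ and all $\mathcal F_{t,i}$-measurable $\pi$.

An unrecorded, nondegenerate i.i.d. perturbation, added independently to each input channel, suffices.

**Assumption 3.** The noise $(w_t,v_t)$ is a fixed linear function of an i.i.d. sequence $\omega_t\in\mathbb R^m$ with independent entries, called sources. For some $\beta\in(0,1]$, each source density $p$ satisfies
$$\int e^{|x|}p(x)\,dx\le M,\qquad \big\|\sqrt{p(\cdot+h)}-\sqrt p\big\|_2\le M|h|^\beta\quad(h\in\mathbb R). \tag{3}$$
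Write $\nu_t=\sum_{j=0}^nc_j\omega_{t-j}$ and $c(z)=\sum_jc_jz^j$. Then $c(z)c(z)^*\succeq I/M$ on $|z|=1$. Finally, $n$, $m$ and the entries of $a_j,b_j,c_j$ are bounded by $M$ in absolute value.

Densities of finite Fisher information, such as Gaussian and Laplace densities, have $\beta=1$. The uniform density has $\beta=1/2$. The spectral bound is the usual condition under which the steady-state Kalman predictor has a nonsingular innovation covariance and a stable matrix $\tilde A=A-KC$. The sources need not be recoverable from the outputs.

Let $\mathcal C(\beta,M,\sigma)$ be the class of loops satisfying all three assumptions. The problem is to estimate $\mathcal T_s$, for fixed $s$, from the record $(u_t,y_t)$, $1\le t\le N+s-1$.

## 3 Closed-loop prediction with a synthesized instrument

This section provides Contributions 1 and 2. It first identifies the bias and then constructs an instrument that removes it.

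### 3.1 Limits of one-step-ahead prediction

For zero-mean noise, the Kalman innovation $e_t$ is $\nu_t$ minus its linear projection on $\nu_{<t}$. With the instrument of Dinkla et al. (2024, Lemma 2), CL-DeePC regresses $y_t$ on $u_t$ and $p$ past input-output pairs. Let $\hat D_{p,N}$ be the coefficient of $u_t$.

If $\mathbb E[e_t\mid\nu_{<t}]=0$, as for Gaussian noise, Assumption 1 makes these regressors uncorrelated with $e_t$. This condition cannot be dropped.

**Proposition 1.** *Let $A$ be stable, $r=1$, and let the noise have zero mean and satisfy Assumption 3. If $\mathbb E[e_t\mid\nu_{<t}]\ne0$, there is a time-invariant controller with bounded input, satisfying Assumptions 1 and 2 for some constants, for which the data are stationary and ergodic and*
$$\lim_{p\to\infty}\lim_{N\to\infty}\hat D_{p,N}\ne D .$$

*Proof:* Some bounded, centred function $\varphi_t$ of finitely many past values of $\nu$ has $\mathbb E[e_t\varphi_t]\ne0$. By (2), it is a function of past inputs and outputs. Apply $u_t=\rho_t+\theta\varphi_t$, where the $\rho_t$ are independent random signs.

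Since $A$ is stable, the data are stationary and ergodic, and the pasts of $(u,y)$ and $(u,\nu)$ have the same closed linear span. Let $\chi_t$ be the projection of $\varphi_t$ on this span. The residual of $u_t$ is $\tilde u_t=\rho_t+\theta(\varphi_t-\chi_t)$. By partial regression, the double limit equals $D+\mathbb E[e_t\tilde u_t]/\mathbb E\tilde u_t^2$.

Consider a finite sum $\chi=\sum_{j\ge1}(\alpha_ju_{t-j}+\gamma_j^\top\nu_{t-j})$. The $\rho_t$ are orthonormal and independent of $\nu$, so $\sum\alpha_j^2\le\mathbb E\chi^2$. Also $\mathbb E[e_t\chi]=\theta\,\mathbb E[e_t\sum\alpha_j\varphi_{t-j}]$, and $\varphi$ has a bounded spectral density because it is finitely dependent. Hence $|\mathbb E[e_t\chi]|\le\text{const}\cdot|\theta|(\mathbb E\chi^2)^{1/2}$, and this extends to $\chi_t$.

It follows that $\mathbb E[e_t\tilde u_t]/\theta\to\mathbb E[e_t\varphi_t]\ne0$ as $\theta\to0$. Any small $\theta\ne0$ proves the claim. ∎

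**Remark 1.** Take $x_{t+1}=ax_t+u_t+w_t$ and $y_t=x_t+v_t$, with $0<|a|<1$, Laplace $w$ and independent Gaussian $v$. Then $\nu_t=w_{t-1}+v_t-av_{t-1}$ and $e_t=\sum_j\tilde a^j\nu_{t-j}$ with $\tilde a\ne0$. Thus $\mathbb E[e_t\nu_{t-1}^3]$ is $\tilde a$ times the fourth cumulant of $w$, which is nonzero. Since $x^3=6\int_0^\infty\tau(x-\operatorname{sat}_\tau x)\,d\tau$, one can take $\varphi_t=\operatorname{sat}_\tau(\nu_{t-1})$ for some $\tau$. One saturation in a linear controller is therefore enough to cause bias.

### 3.2 Noise mitigation using a synthesized instrumental variable

An instrument must be correlated with the input and nearly uncorrelated with whatever the past reveals about future noise. Both properties can be enforced for every input sequence, without modelling the controller.

#### 3.2.1 Construction and properties

Fix an input channel $i$, and write $u_t$ for $u_{t,i}$ in this subsection. A *test* is a sequence $g_t$ computed from the recorded samples that precede $u_{t,i}$. A *dictionary* is a finite list of tests $g^1,g^2,\dots$

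Fix $\kappa>0$. For each position $a$ and sign $\varsigma$, let $W_1^{a,\varsigma}=1/(2a(a+1))$. For $t=1,\dots,N$ compute
$$\begin{aligned}
\phi_t^{a,\varsigma}&=\operatorname{sat}_{1/2}\big(\varsigma g_t^a/\sqrt N\big),& S_t&=1+\sum_{a,\varsigma}W_t^{a,\varsigma},\\
\pi_t&=\frac{\kappa N}{S_t}\sum_{a,\varsigma}W_t^{a,\varsigma}\phi_t^{a,\varsigma},& z_t&=\operatorname{sat}_1(u_t-\pi_t),\\
W_{t+1}^{a,\varsigma}&=W_t^{a,\varsigma}(1+z_t\phi_t^{a,\varsigma}).
\end{aligned}\tag{4}$$
The instrument is $z_t$. Choosing forecasts so that their residuals pass given tests is the idea of defensive forecasting (Vovk et al., 2005; Perdomo and Recht, 2025). The weight update comes from Cesa-Bianchi et al. (2007). The next proof resembles the energy argument for the LMS filter (Hassibi et al., 1996).

**Lemma 1.** *For every record and every position $a$,*
$$\frac1N\sum_{t=1}^Nz_tu_t\ge\frac1N\sum_{t=1}^Nz_t^2-\kappa\log2, \tag{5}$$
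$$\Big|\frac1N\sum_{t=1}^Nz_tg_t^a\Big|\le\frac1{\sqrt N}\Big[2\log(2a+1)+\frac3{2N}\sum_{t=1}^N(g_t^a)^2+\frac1{4\kappa N}\sum_{t=1}^Nu_t^2\Big]. \tag{6}$$

*Proof:* The weights are positive, $S_1\le2$, and $S_{t+1}=S_t(1+z_t\pi_t/(\kappa N))$. Since $z_t(u_t-\pi_t)\ge z_t^2$,
$$0\le\log S_{N+1}\le\log2+\frac1{\kappa N}\sum_t(z_tu_t-z_t^2)\le\log2+\frac1{4\kappa N}\sum_tu_t^2 .$$
This gives (5). Next use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and $|x-\operatorname{sat}_{1/2}x|\le x^2/2$ for all $x$. They yield
$$\log S_{N+1}\ge\log W_{N+1}^{a,\varsigma}\ge-\log(2a(a+1))+\frac{\varsigma}{\sqrt N}\sum_tz_tg_t^a-\frac3{2N}\sum_t(g_t^a)^2 .$$
Combining the two displays for both signs gives (6). ∎

#### 3.2.2 The multi-step-ahead predictor

Run (4) in each channel with $\kappa=\sigma^2$, and collect the results in $z_t\in\mathbb R^r$. The odd positions of every dictionary hold the scalar samples preceding $u_{t,i}$, most recent first, with zeros for unrecorded samples. The even positions are specified later.

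Define $R_u(k)=N^{-1}\sum_{t=1}^Nu_{t+k}z_t^\top$, and likewise $R_y(k)$ and $R_\nu(k)$. Let $\mathcal R_u$ and $\mathcal R_y$ be the lower block-triangular Toeplitz matrices formed from lags $0,\dots,s-1$. Set
$$\hat{\mathcal T}_s=\mathcal R_y\mathcal R_u^{-1}, \tag{7}$$
or zero if $\mathcal R_u$ is singular. This is the forced-response part of a multi-step IV predictor, with causality and Toeplitz structure imposed.

**Lemma 2.** *Let Assumptions 1 and 2 hold, let $n$ and the entries of $a_j,b_j$ be bounded by $M$, and let the dictionary length tend to infinity. Suppose that $\varepsilon_N\ge N^{-1/2}$ and*
$$\mathbb E\Big|\frac1N\sum_{t=1}^Nz_{t,i}\,\mu_t\Big|\lesssim\varepsilon_N \tag{8}$$
*for every channel $i$ and every entry $\mu_t$ of $\mathbb E[\nu_{t+k}\mid\nu_{<t}]$, $0\le k<s$. Then $\hat{\mathcal T}_s-\mathcal T_s=O_P(\varepsilon_N)$.*

*Proof:* By Assumption 1, $\mathbb E[\nu_{t+k}\mid\nu_{<t}]=\mathbb E[\nu_{t+k}\mid\mathcal F_t]$. The terms $(\nu_{t+k}-\mathbb E[\nu_{t+k}\mid\mathcal F_t])z_t^\top$ have bounded second moments, and they are orthogonal when more than $k$ steps apart. With (8), this gives $R_\nu(k)=O_P(\varepsilon_N)$.

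Apply (6) at the odd positions. It shows that $R_u(-j)$ and $R_y(-j)$ for $1\le j\le n$, and the entries of $R_u(0)$ above the diagonal, are $O_P(N^{-1/2})$. Unrecorded samples contribute only $O_P(1/N)$.

Assumption 2 and the orthogonality of martingale differences give $N^{-1}\sum_tz_{t,i}^2\ge\sigma^2-O_P(N^{-1/2})$. By (5), the diagonal entries of $R_u(0)$ exceed $\sigma^2/4$ with probability tending to one. All entries of $\mathcal R_u$ are $O_P(1)$, so $\mathcal R_u^{-1}=O_P(1)$.

The blocks of $\mathcal R_y-\mathcal T_s\mathcal R_u$ are $E(k)=R_y(k)-\sum_{j=0}^kG_jR_u(k-j)$. Correlating (2) with $z_t$ and subtracting the noise-free recursion gives
$$E(k)=\sum_{j=1}^{\min(k,n)}a_jE(k-j)+\sum_{j=k+1}^n\big[a_jR_y(k-j)+b_jR_u(k-j)\big]+R_\nu(k).$$
By induction, $E(k)=O_P(\varepsilon_N)$ for $k<s$. ∎

**Remark 2.** The value of $\sigma$ need not be known. Start with $\kappa=1$ and halve it until $N^{-1}\sum_tz_{t,i}^2\ge\kappa$ in every channel. With probability tending to one, this stops no later than the first $\kappa\le\sigma^2/2$. By (5), the diagonal entries are then at least $(1-\log2)\kappa$. A union bound over the finitely many candidates gives the same conclusion.

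### 3.3 A dictionary that attains the parametric rate

It remains to prove (8), where $\mu_t$ is the output of an unknown nonlinear filter with infinite memory. We approximate the source densities and transfer the approximation to the filter by the chain rule for relative entropy, a device also used by Yang and Barron (1999). This avoids any need for stability or smoothness of the filter. Assumption 3 holds throughout this subsection.

#### 3.3.1 Two properties of the noise

The right inverse $c^+(z)=c(1/z)^\top[c(z)c(1/z)^\top]^{-1}$ is bounded and analytic on an annulus around the unit circle, uniformly over the class. Its Laurent coefficients therefore decay exponentially. This gives the **shift property**: any change $\Delta$ of finitely many values of $\nu$ is produced by changing the sources by the convolution $c^+*\Delta$.

We also use the fractional Sobolev inequality on $\mathbb R$ (Di Nezza et al., 2012, Section 6). With $\varrho=4/(2-\beta)>2$, every $f\in L^2(\mathbb R)$ satisfies
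$$\|f\|_\varrho^2\lesssim\int_{\mathbb R}\|f(\cdot+h)-f\|_2^2\,|h|^{-1-\beta/2}\,dh. \tag{9}$$

The first lemma bounds what the controller can know from the time before the record starts.

**Lemma 3.** *The entropy rate $\mathsf H_\infty=\mathsf H(\nu_1\mid\nu_{\le0})$ is finite, and $0\le\mathsf H(\nu_{1:T})-T\mathsf H_\infty\lesssim1$ for all $T$.*

*Proof:* Fix $S\ge0$ and $T\ge n$. Let $X$ be a scalar entry of $\nu_{1:n}$, and let $f^2$ be its conditional density given all other entries of $\nu_{-S:T}$. The squared Hellinger distance caused by shifting $X$ by $h$ is $\mathbb E\|f(\cdot+h)-f\|_2^2$. By the shift property, (3) and subadditivity, it is $\lesssim\min(1,|h|^{2\beta})$.

Hence $\mathbb E\|f\|_\varrho^2\lesssim1$ by (9). Jensen's inequality gives $\int f^2\log f^2\le(2/\beta)\log\|f\|_\varrho^2$, and a second application gives $\mathsf H(X\mid\text{other entries})\ge-O(1)$. Bounded variance gives $\mathsf H(\nu_{1:n})\le O(1)$. In particular, $\mathsf H_\infty$ is finite.

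Since $\nu_{-S:0}$ and $\nu_{n+1:T}$ are independent,
$$\mathsf I(\nu_{-S:0};\nu_{1:T})=\mathsf I(\nu_{-S:0};\nu_{1:n}\mid\nu_{n+1:T})\le\mathsf H(\nu_{1:n})-\sum_X\mathsf H(X\mid\text{other entries})\lesssim1 .$$
As $S\to\infty$, the left side tends to $\mathsf H(\nu_{1:T})-T\mathsf H_\infty$. It is nondecreasing in $T$, which covers $T<n$. ∎

For $j\ge1$ put $h=2^{-j}$. Let $\mathcal P_j$ be the set of densities
$$\tilde p(x)\propto\tilde f(x)^2+\frac{h^2}{1+x^2},$$
where $\tilde f$ is continuous and piecewise linear with knots in $h\mathbb Z$, vanishes for $|x|\ge2j$, and has knot values in $h^2\mathbb Z\cap[0,h^{-1/2}]$. Counting and differentiating give
$$\log|\mathcal P_j|\lesssim j^22^j,\qquad |(\log\tilde p)'|\le1+h^{-1}|\tilde f'|\sqrt{1+4j^2}\lesssim h^{-3}. \tag{10}$$

**Lemma 4.** *For each $p$ satisfying (3), some $\tilde p\in\mathcal P_j$ has $\mathrm{KL}(p\|\tilde p)\lesssim jh^{2\beta}$.*

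*Proof:* Let $f=\sqrt p$. Let $\Pi f$ interpolate linearly the averages of $f$ over intervals of length $h$ centred at the knots. By Jensen's inequality, $\Pi$ is an $L^2$ contraction and
$$|\Pi f(x)-f(x)|^2\le\frac1h\int_{|t|\le2h}|f(x+t)-f(x)|^2dt .$$
So $\|\Pi f-f\|_2\lesssim h^\beta$. Restricting $f$ to $|x|\le2j-1$ changes it by $O(h)$ in $L^2$. Apply $\Pi$ to this restriction and round the knot values down to obtain $\tilde f$. Adding the second term and normalizing gives $\|\sqrt{\tilde p}-\sqrt p\|_2\lesssim h^\beta$.

We pass to relative entropy by truncation, as in Wong and Shen (1995). The elementary inequality $x\log(x/y)-x+y\le(\sqrt x-\sqrt y)^2(3+\log_+(x/y))$ gives
$$\mathrm{KL}(p\|\tilde p)\le\int(\sqrt p-\sqrt{\tilde p})^2\big(3+\log_+(p/\tilde p)\big).$$
Let $X(x)=p(x)(1+x^2)$, so that $p/\tilde p\lesssim X/h^2$. With $\alpha=(\varrho-2)/4$, (3), (9) and Cauchy–Schwarz give $\int pX^\alpha\lesssim1$.

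Where $X\le h^{-4/\alpha}$, the logarithm is $O(j)$, which contributes $O(jh^{2\beta})$. The remaining set has $p$-probability $O(h^4)$. On it the logarithmic part of the integrand is at most $p\log_+(p/\tilde p)$, and $\int p\log_+^2(p/\tilde p)\lesssim j^2$. By Cauchy–Schwarz this part contributes $O(jh^2)$. ∎

#### 3.3.2 Candidate filters

A *candidate of level $j$* consists of:

- integers $n',m'\le j$;
- coefficients $a',b',c'$ of order $n'$ with entries in $h^5\mathbb Z\cap[-j,j]$, such that $c'(z)c'(z)^*\succ0$ on the unit circle;
- $m'$ source densities from $\mathcal P_j$.

The candidate defines a moving-average process $V$ from $c'$ and its sources. By (10) and the shift property for $c'$, each finite stretch of $V$ has a positive continuous density, denoted $q$. The candidate also defines residuals $\nu'_t$, $t>n'$, by inserting the record and $a',b'$ into (2).

For a horizon $k\le j$ and an output entry, its *forecast* is that entry of
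$$\mathbb E_q\big[\operatorname{sat}_{j^2}(V_{t+k})\ \big|\ V_\tau=\nu'_\tau,\ n'<\tau<t\big]$$
for $t>n'$, and zero otherwise. Let $\mathcal G_j$ contain all these forecasts and the zero test. By (10), $\log|\mathcal G_j|\lesssim j^32^j$.

**Lemma 5.** *There is $j_0\lesssim1$ with the following property. For each loop in $\mathcal C(\beta,M,\sigma)$, each $\mu$ as in Lemma 2 and each $j\ge j_0$, some $g^{(j)}\in\mathcal G_j$ satisfies*
$$\frac1N\sum_{t=1}^N\mathbb E(\mu_t-g_t^{(j)})^2\lesssim j^4d_j,\qquad\frac1N\sum_{t=1}^N\mathbb E|\mu_t-g_t^{(j)}|\lesssim\sqrt{d_j}+j^2d_j, \tag{11}$$
*where $d_j=j2^{-2\beta j}+1/N$.*

*Proof:* Choose the candidate with the true $n$ and $m$, the rounded true coefficients, and the densities of Lemma 4. For $j_0$ large enough, it is admissible and $c'(z)c'(z)^*\succeq I/(2M)$. Define $q^\circ$ like $q$, but with the exact $c$. The shift property and (10) give, for stretches of any length,
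$$|\log q(v+\Delta)-\log q(v)|\lesssim h^{-3}\|\Delta\|_1, \tag{12}$$
and the same bound for $q^\circ$.

Put $\nu''_t=\sum_ic'_i\omega_{t-i}$. The power bound gives $\mathbb E|\nu'_t-\nu_t|+\mathbb E|\nu''_t-\nu_t|\lesssim h^5$. By (12), exchanging $\nu$, $\nu'$ and $\nu''$ inside $\mathbb E\log q$ or $\mathbb E\log q^\circ$ costs $O(h^2)$ per exchanged sample.

Consider the stretch of times $n+1,\dots,n+T$, and let $\Phi(T)=-\mathbb E\log q(\nu')$, with $\Phi(0)=0$. By Lemma 4 and data processing, the relative entropies of $\nu$ from $q^\circ$ and of $\nu''$ from $q$ are $O(Tjh^{2\beta})$. Cross-entropy is at least entropy. Hence each of the following inequalities holds up to an additive $O(Tjh^{2\beta})$:
$$\mathsf H(\nu)\le\Phi(T)\le-\mathbb E\log q(\nu'')\le\mathsf H(\nu'')\le-\mathbb E\log q^\circ(\nu'')\le-\mathbb E\log q^\circ(\nu)\le\mathsf H(\nu).$$
With Lemma 3,
$$|\Phi(T)-T\mathsf H_\infty|\lesssim1+Tjh^{2\beta}. \tag{13}$$

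For $t=n+T+1$, let $P_t$ be the conditional law of $\nu_{t:t+k}$ given $\mathcal F_t$. Let $Q_t$ be the candidate's conditional law of $V_{t:t+k}$, which is $\mathcal F_t$-measurable. By Assumption 1, the mean entropy of $P_t$ is $(k+1)\mathsf H_\infty$. Exchanging $k+1$ samples by (12) gives
$$\mathbb E\,\mathrm{KL}(P_t\|Q_t)\le\Phi(T+k+1)-\Phi(T)-(k+1)\mathsf H_\infty+O(h^2).$$
The sum over $n<t\le N$ telescopes. By (13), the Hellinger distances $\eta_t$ between $P_t$ and $Q_t$ satisfy $N^{-1}\sum_t\mathbb E\eta_t^2\lesssim d_j$.

Let $X$ be the relevant entry at time $t+k$, clipped at $j^2$. Factoring the difference of the two densities through their square roots gives
$$|\mathbb E_{P_t}X-\mathbb E_{Q_t}X|\le2(\mathbb E_{P_t}X^2)^{1/2}\eta_t+j^2\eta_t^2\le4j^2\eta_t .$$
The exponential tails make the mean-square clipping error $O(h^2)$, and the times $t\le n$ contribute $O(1/N)$. The last expression in the display gives the first bound in (11). The middle expression, Cauchy–Schwarz and $\mathbb E\,\mathbb E_{P_t}X^2\lesssim1$ give the second. ∎

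#### 3.3.3 Main result

Fill the even positions of the dictionary, in order of increasing $j$ with $2\le j\le\log_2N$, by the tests
$$2^\iota(g-g'),\qquad g\in\mathcal G_j,\quad g'\in\mathcal G_{j-1},\quad\iota\in\{0,\dots,2j\}. \tag{14}$$
This dictionary depends only on $N$, $r$ and $l$.

**Theorem 1.** *Fix $s$, $M$, $\sigma$ and $\beta\in(0,1]$. With the dictionary (14), uniformly over $\mathcal C(\beta,M,\sigma)$,*
$$\hat{\mathcal T}_s-\mathcal T_s=O_P(\varepsilon_N),\qquad\varepsilon_N=\begin{cases}N^{-1/2},&\beta>1/2,\\ N^{-\beta}(\log N)^6,&\beta\le1/2.\end{cases}$$

*Proof:* We verify (8) by chaining (Dudley, 1967). Let $J=\lfloor\log_2N/\max(1,\beta+\tfrac12)\rfloor$, and write
$$\mu=g^{(j_0)}+\sum_{j=j_0+1}^J\big(g^{(j)}-g^{(j-1)}\big)+\big(\mu-g^{(J)}\big).$$
The first term is a bounded test at a bounded position. By (6), it contributes $O(N^{-1/2})$. Since $|z_{t,i}|\le1$, the last term contributes $O(\sqrt{d_J}+J^2d_J)$ by (11). This is $O(\varepsilon_N)$, because $d_J\lesssim1/N$ when $\beta>1/2$, and $d_J\lesssim N^{-2\beta}\log N$ otherwise.

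For the $j$th increment, choose $\iota\in\{0,\dots,2j\}$ such that $2^\iota$ is within a factor two of $(2^j/d_j)^{1/2}$. The scaled increment is a test whose position satisfies $\log a\lesssim j^32^j$. By (11) and $d_{j-1}\le4d_j$, its expected mean square is $O(j^42^j)$. Apply (6) and divide by $2^\iota$. The increments together contribute at most a constant times
$$\frac1{\sqrt N}\sum_{j\le J}j^42^{j/2}\sqrt{d_j}\le\frac1{\sqrt N}\sum_{j\le J}\Big(j^{9/2}2^{(1/2-\beta)j}+j^4\sqrt{2^j/N}\Big).$$
For $\beta>1/2$, the first series converges, and the second is bounded because $2^J\le N^{1/(\beta+1/2)}$. For $\beta\le1/2$, the whole expression is $O(N^{-\beta}(\log N)^6)$. Lemma 2 completes the proof. ∎

The rate $N^{-1/2}$ cannot be improved even for a static gain in open loop with Gaussian noise. For $\beta>1/2$, ignorance of the controller, the excitation and the noise law therefore costs nothing in rate.

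## 4 Sharpness of the smoothness threshold

This section provides Contribution 3: below $\beta=1/2$, no choice of instrument, horizon or estimator restores the open-loop rate.

The construction hides a random fine pattern in a source density. A controller matched to the pattern anticipates the noise slightly, and the record cannot separate this anticipation from a plant gain. The use of random perturbations and rare coincidences, and the resulting exponent, follow Robins et al. (2009). Here the confounding has to be produced by a linear plant with independent sources.

**Theorem 2.** *Let $0<\beta<1/2$, $r=1$ and $l=2$. There are absolute constants $M$ and $\sigma$ such that, for all large $N$ and every estimator $\hat D$, some loop in $\mathcal C(\beta,M,\sigma)$ satisfies*
$$P\Big(\|\hat D-D\|\ge\frac{N^{-2\beta/(1+2\beta)}}{3(\log N)^3}\Big)\ge\frac13 .$$
*Its controller is time-invariant and uses only the previous output and Gaussian dither.*

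*Proof:* Put
$$\Lambda=\log N,\quad h=N^{-2/(1+2\beta)},\quad\delta=h^\beta/\Lambda,\quad\epsilon=\delta/\Lambda^2,\quad\theta=\epsilon/(1+\epsilon^2).$$
Then $N\Lambda h\to0$ and $N^2\delta^2\Lambda h=1/\Lambda\to0$.

*Step 1: two families of loops.* Define finitely supported vectors, indexed by $i\in\mathbb Z$, by
$$\chi_i(\gamma)=(1-|\gamma/h-i|)_+,\qquad\psi_i(\xi)=\Lambda^{-2}(\xi/h-i)\,\mathbf 1\{|\xi/h-i|\le\Lambda+1\}.$$
Their Euclidean norms satisfy $|\chi|\le1$ and, for large $N$, $|\psi|\le1/2$. Linear interpolation reproduces affine functions, so
$$\langle\psi(\gamma+h\alpha),\chi(\gamma)\rangle=\alpha/\Lambda^2\qquad\text{for }|\alpha|\le\Lambda. \tag{15}$$

For $\lambda\in\mathbb R^{\mathbb Z}$, let the source $\gamma_t$ have density $g_\lambda/(2Z_\lambda)$ on $[-1,1]$, where $Z_\lambda$ normalizes and
$$g_\lambda(\gamma)=\exp\big(\delta\langle\lambda,\chi(\gamma)\rangle-\delta^2|\chi(\gamma)|^2/2\big).$$
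Let $\alpha_t,\alpha'_t,\rho_t$ be independent standard Gaussian sequences. In both families, the first output and the controller are
$$y_{t,1}=\xi_t:=\gamma_t+h\alpha_t,\qquad u_{t+1}=\langle\psi(\xi_t),\lambda\rangle+(1-|\psi(\xi_t)|^2)^{1/2}\rho_t .$$
The second output is
$$\text{family 0: }\ y_{t+1,2}=\alpha_t,\qquad\text{family 1: }\ y_{t+1,2}=\theta u_{t+1}+(1+\epsilon^2)^{-1/2}\alpha'_t .$$
Both plants have the form (1) with $n=1$. Their matrices $D$ differ by $\theta$.

*Step 2: membership of the class.* Draw the $\lambda_i$ independently from $\mathcal N(0,1)$. With probability tending to one, $|\lambda_i|\le\Lambda$ for all $|i|\le1/h+1$. On this event, $|\log g_\lambda|\lesssim h^\beta$ and $|(\log g_\lambda)'|\lesssim h^{\beta-1}$ on $[-1,1]$, and the density of $\gamma_t$ is at most one. A shift by $|\tau|\le1$ then changes its square root in $L^2$ by
$$O\big(h^\beta\min(1,|\tau|/h)+|\tau|^{1/2}\big)=O(|\tau|^\beta).$$

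For each $\xi$, the average of $\langle\psi(\xi),\lambda\rangle^2$ over $\lambda$ is at most $1/4$. By the density bound and Markov's inequality, the input power is bounded by an absolute constant outside a further set of $\lambda$ of probability $1/100$. The dither has variance at least $3/4$, which gives Assumption 2. Causality, the tail bounds and the spectral bound are immediate. Thus both loops belong to $\mathcal C(\beta,M,\sigma)$ with probability at least $0.99-o(1)$.

The record is a function of $N'=N+s$ triples $(\xi_t,u_{t+1},y_{t+1,2})$. Let $P_0$ and $P_1$ be their laws in the two families, averaged over $\lambda$. We modify family 0 several times, each time by $o(1)$ in total variation.

*Step 3: a change of measure.* Draw instead the $\gamma_t$ independently and uniformly on $[-1,1]$, and put $\lambda=\lambda^\circ+\delta\sum_t\chi(\gamma_t)$, with $\lambda^\circ$ an independent standard Gaussian sequence. The likelihood ratio of the new law of $(\lambda,\gamma)$ to the old one is
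$$Z_\lambda^{N'}\exp\Big(-\delta^2\sum_{t<t'}\langle\chi(\gamma_t),\chi(\gamma_{t'})\rangle\Big).$$
Each inner product lies in $[0,1]$ and vanishes unless $|\gamma_t-\gamma_{t'}|<2h$.

Under the old law, $\mathbb EZ_\lambda=1$. With $\gamma,\gamma'$ independent and uniform,
$$\operatorname{Var}Z_\lambda=\mathbb E\big[e^{\delta^2\langle\chi(\gamma),\chi(\gamma')\rangle}-1\big]\lesssim\delta^2h=o(N^{-2}).$$
On the first event of Step 2, the exponent has mean absolute value $O(N^2\delta^2h)=o(1)$. The ratio therefore tends to one in probability, so the change in total variation is $o(1)$.

Next, let $\xi_t$, rather than $\gamma_t$, be uniform and independent of $\alpha_t$, and set $\gamma_t=\xi_t-h\alpha_t$. This costs $O(Nh)=o(1)$.

*Step 4: removing coincidences.* Let $n_t$ count the indices $t'\ne t$ with $|\xi_t-\xi_{t'}|\le(2\Lambda+2)h$. Binomial moments give $\sum_t\mathbb En_t^2\lesssim N^2\Lambda h$. Define
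$$\zeta_t=\langle\psi(\xi_t),\lambda^\circ\rangle+(1-|\psi(\xi_t)|^2)^{1/2}\rho_t .$$
Given $\xi$, the vector $\zeta$ is Gaussian and independent of $\alpha$. It has unit variances and covariance at least $\frac34I$. If $n_t=0$, then $\zeta_t$ is independent of the other entries.

With probability tending to one, all $|\alpha_t|\le\Lambda$. By (15), then,
$$u_{t+1}=\zeta_t+\epsilon\alpha_t\mathbf 1\{n_t=0\}+\Delta_t,\qquad|\Delta_t|\le\delta n_t,$$
where $\Delta$ is a function of $(\xi,\alpha)$. Given $(\xi,\alpha)$, deleting $\Delta$ shifts a Gaussian mean and costs at most $|\Delta|$ in total variation. On average this is $O((N^2\delta^2\Lambda h)^{1/2})=o(1)$.

After the deletion, the $\alpha_t$ are independent given $(\xi,u)$. Their law is $\mathcal N(\theta u_{t+1},(1+\epsilon^2)^{-1})$ if $n_t=0$, and $\mathcal N(0,1)$ otherwise. Replace the second law by the first. The relative entropy incurred is $O(\epsilon^2N^2\Lambda h)=o(1)$, so by Pinsker's inequality the cost is again $o(1)$.

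*Step 5: conclusion.* The second output now has exactly the conditional law, given $(\xi,u)$, that it has under $P_1$. Moreover, $P_0$ and $P_1$ have the same marginal for $(\xi,u)$. Hence their total variation distance tends to zero.

Any estimator therefore errs by at least $\theta/2\ge\epsilon/3$ with probability at least $1/2-o(1)$ under $P_0$ or $P_1$. Discarding the exceptional $\lambda$ of Step 2 leaves a loop in the class for which this probability is at least $1/3$. ∎

Since $2\beta/(1+2\beta)<1/2$ exactly when $\beta<1/2$, Theorems 1 and 2 place the threshold at $\beta=1/2$. This is the smoothness of a density with a jump.

## 5 Computationally efficient implementation

The dictionary (14) is superpolynomially large in $N$, so Theorem 1 concerns the information in the record and is not a practical algorithm. This section provides Contribution 4 by using a short dictionary.

Fill the even positions with the sines and cosines of all rational linear combinations of finitely many samples before time $t$. Order them so that the test at position $a$ involves at most $a$ samples. Keep the first $a_N$ positions, where $a_N\to\infty$ arbitrarily slowly. Computing (4) and (7) then takes $O(Na_N^2)$ arithmetic and trigonometric operations.

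**Theorem 3.** *Fix a plant (1) and any stationary noise law of finite variance. With this dictionary, $\hat{\mathcal T}_s\to\mathcal T_s$ in probability, uniformly over all controllers satisfying Assumptions 1 and 2 with given $M$ and $\sigma$.*

*Proof:* Fix $\eta>0$. By martingale convergence, $\mu_t$ is within $\eta$ in $L^1$ of a function of finitely many past values of $\nu$. Trigonometric polynomials are dense in $L^1$ of any probability measure on a Euclidean space, so this function is within $\eta$ of such a polynomial. Neither choice depends on $t$ or on the controller.

By (2), the polynomial is also a trigonometric polynomial in finitely many past inputs and outputs. By the power bound, its frequencies can be made rational at a further $L^1$ cost of $\eta$, uniformly over controllers. Apart from finitely many initial times, $\mu_t$ is thus within $3\eta$ of a fixed finite combination of tests.

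By (6), the supremum over controllers of the left side of (8) has limit superior at most $3\eta$. So (8) holds with some $\varepsilon_N\to0$, and Lemma 2 applies after enlarging $M$ if necessary. ∎

**Remark 3.** Persistency of excitation cannot replace Assumption 2 in Theorem 3. Let $\alpha_t$ be independent random signs, and let $\gamma_t$ be independent and uniform on $[-\frac12,\frac12]$. For $D=\pm1$, take
$$y_t=Du_t+\nu_t,\qquad\nu_t=\gamma_t+\alpha_t+(1-D)\alpha_{t-1},\qquad u_{t+1}=\operatorname{sign}(y_t-u_t).$$
Both loops have the stationary solution $u_t=\alpha_{t-1}$, $y_t=\gamma_t+\alpha_t+\alpha_{t-1}$. Assumption 1 holds because $\nu_t$ determines $\alpha_t$. The joint spectrum of $(u,y)$ is nonsingular, so the data are persistently exciting of every order. Yet two plants of opposite sign produce identical records.

## 6 Relation to CL-DeePC and Closed-loop SPC

This section provides Contribution 5. The equivalent CL-DeePC and CL-SPC predictors are built from estimates of $D$, $C\tilde A^j\tilde B$ and $C\tilde A^jK$, where $\tilde B=B-KD$ (Dinkla et al., 2024, Sections 4 and 5). Standard realization steps (Ho and Kalman, 1966; Faurre, 1976) recover these quantities from (7).

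**Corollary 1.** *Fix a plant and a zero-mean noise law satisfying Assumption 3, with $(A,B)$ controllable and $n$ known. There are estimates of $D$, $C\tilde A^j\tilde B$ and $C\tilde A^jK$ whose errors, summed over $j\ge0$, are $O_P(\varepsilon_N)$, with $\varepsilon_N$ as in Theorem 1. This holds uniformly over controllers satisfying Assumptions 1 and 2, with constants that may depend on the plant and the noise law.*

*Proof:* Take $s=2n+1$. The Hankel matrix of Markov parameters has rank $n$. Its rank-$n$ truncation and the associated column space are locally Lipschitz. The Ho–Kalman construction, with an orthonormal basis of that space, thus gives $(A,B,C,D)$ with error $O_P(\varepsilon_N)$, up to an orthogonal change of a fixed state basis.

Let $L_0$ be the Kalman gain for identity noise covariances, which is a smooth function of $(A,C)$, and put $A_0=A-L_0C$. The stationary residual of this observer is
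$$\big(I+C(zI-A_0)^{-1}(K-L_0)\big)e,$$
a linear process whose law does not depend on the controller. By stability and the power bound, the residual computed with the estimated matrices differs from it by $O_P(\varepsilon_N)$ in root mean square. Its autocovariances $\Sigma_0,\dots,\Sigma_n$ are therefore estimated with error $O_P(\varepsilon_N)$.

For $j\ge1$ we have $\Sigma_j=CA_0^{j-1}\Xi$, and observability determines $\Xi$. The gain follows from the stabilizing solution of
$$\Pi=A_0\Pi A_0^\top+(K-L_0)(\Sigma_0-C\Pi C^\top)(K-L_0)^\top,$$
$$K-L_0=(\Xi-A_0\Pi C^\top)(\Sigma_0-C\Pi C^\top)^{-1}.$$
The linearization in $\Pi$ is $X\mapsto X-\tilde AX\tilde A^\top$, which is invertible. By the implicit function theorem, $K$ is estimated with error $O_P(\varepsilon_N)$. Since $\tilde A$ is stable, the predictor Markov parameters are locally Lipschitz in $\ell^1$. ∎

Inserting these estimates into the sequential recursion of CL-DeePC gives predictor matrices within $O_P(\varepsilon_N)$ of those built from the exact Kalman parameters. This holds for any past window and any fixed prediction horizon.

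## 7 Conclusion

One-step-ahead prediction can leave a closed-loop bias when non-Gaussian noise is combined with nonlinear feedback. Under Assumptions 1–3, the smoothness of the noise sources decides whether this bias can be removed at the open-loop rate. Above $\beta=1/2$, an instrument synthesized from the record achieves $N^{-1/2}$ for every admissible controller. Below it, no method does so uniformly, already with one input and two outputs.

Several questions remain open. For $\beta<1/2$, the optimal exponent in that case lies between $\beta$ and $2\beta/(1+2\beta)$, and at $\beta=1/2$ there is a logarithmic gap. The lower bound does not cover single-output plants. The efficient variant is only proved consistent, and we do not know whether the rate of Theorem 1 can be reached in polynomial time.
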